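# A Noninterior Continuation Method with Optimal Deterministic Complexity for Smooth Monotone Systems of Equalities and Inequalities

Claude

*Autonomous unpublished manuscript*

Zhu and Hao proved that, under a nonsingularity assumption, every accumulation point of their noninterior continuation method solves a system of equalities and inequalities. Such a point may fail to exist even for two consistent affine inequalities. We give a method with the same guarantee under the same assumption. When the function is monotone, its residual always tends to the least possible value. When the function is also analytic and the system is solvable, the whole sequence converges to a solution. For every solvable monotone system whose Jacobian has a known Lipschitz constant, residual $\varepsilon$ is reached with $O(\varepsilon^{-6/5})$ evaluations and linear systems. No deterministic method using function and Jacobian values has a dimension-independent bound of smaller order.

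## 1. Introduction

Let $f:\mathbb R^n\to\mathbb R^n$ be continuously differentiable, $I=\{1,\dots,m\}$ and $E=\{m+1,\dots,n\}$. We study the system

$$f_I(x)\le 0,\qquad f_E(x)=0, \tag{1}$$

and measure its violation by

$$r(x):=\operatorname{dist}(f(x),C),\qquad C:=\{y: y_I\le0,\ y_E=0\}. \tag{2}$$

Smoothing Newton methods for such systems were developed in [2–4]. Zhu and Hao [1] proposed a noninterior continuation method. Their main result [1, Theorem 6] states that, if $f'(x)+\mu I_n$ is invertible for all $x$ and all $\mu>0$, then every accumulation point is a solution. It gives neither an accumulation point nor a bound on the work. Example 1 below shows that their iterates can diverge on a solvable affine monotone system.

More is known for related problems. Regularization methods for complementarity problems stay bounded under conditions on the solution set [5, 6]. For monotone equations and variational inequalities with Lipschitz Jacobian, the complexity bounds of [7, 8] were recently improved to order $\varepsilon^{-2/5}$, up to logarithmic factors [9–11], and this exponent is optimal [11, 12]. These bounds need a solution of the monotone problem at a controlled distance. Solvability of (1) does not provide one: the equation $f(x)=0$ may have no solution, and the solution set of (1) need not be convex. We know of no earlier sharp complexity bound for (1) under solvability and monotonicity.

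We make the slack variable a function of $x$ and follow the resulting regularization path. From any starting point, the method has the following properties.

(i) Under the assumption of [1], every accumulation point solves (1), and the iterates stay in a fixed level set (Theorem 10).

(ii) If $f$ is monotone, then $r(x^k)\to\inf r$. The whole sequence converges to a solution under a relative interior condition, which every solvable analytic monotone system satisfies (Theorem 11).

(iii) If $f$ is monotone, $f'$ has a known Lipschitz constant and (1) is solvable, then $O(\varepsilon^{-6/5})$ evaluations and linear systems give $r(x^k)\le\varepsilon$ (Theorem 12). This order is optimal for deterministic methods when the dimension is unrestricted (Theorem 14).

Thus inequalities raise the optimal exponent from $2/5$ to $6/5$. The assumption of [1] alone allows no dimension-independent bound (Example 3).

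Section 2 constructs the smooth operator and its path. Section 3 states the algorithm, and Section 4 proves convergence and the upper bound. Section 5 gives examples and the lower bound.

We use the following notation. The Euclidean and spectral norms are written $\|\cdot\|$, and $\|s\|_{3/2}:=(\sum_i|s_i|^{3/2})^{2/3}$. The identity matrix is $I_n$, and $\operatorname{ri}$ denotes relative interior. The map $f$ is *monotone* if $\langle f(x)-f(y),x-y\rangle\ge0$ for all $x,y$. Equivalently, every $f'(x)$ is positive semidefinite, though not necessarily symmetric.

## 2. Smooth Reformulation of (1)

Fix a starting point $x^0$ and a number $\kappa\ge0$. Define the slack function by

$$\psi_i(x):=\frac\kappa2\max\{0,x_i-x_i^0\}^2\quad(i\in I),\qquad \psi_i(x):=0\quad(i\in E), \tag{3}$$

and put

$$F(x):=f(x)+\psi(x),\qquad \Phi_\mu(x):=F(x)+\mu(x-x^0). \tag{4}$$

The map $\psi$ is monotone, $\psi'$ is $\kappa$-Lipschitz, and $-\psi(x)\in C$. In particular,

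$$r(x)\le\|F(x)\|,\qquad \Phi_\mu(x^0)=f(x^0). \tag{5}$$

Every zero of $F$ solves (1), but $F$ may have no zero when (1) is solvable.

*In the rest of this section, $f$ is monotone and $\kappa>0$.* For $\mu>0$, the map $\Phi_\mu$ is then strongly monotone with modulus $\mu$, so

$$\|\Phi_\mu(x)-\Phi_\mu(y)\|\ge\mu\|x-y\|. \tag{6}$$

We use two standard facts [13]: a continuous strongly monotone map of $\mathbb R^n$ has exactly one zero, and the zero set of a continuous monotone map of $\mathbb R^n$ is closed and convex. Let $x(\mu)$ be the zero of $\Phi_\mu$, and let $t(\mu):=\|x(\mu)-x^0\|$.

The first lemma is a quantitative form, for $\psi$, of the property introduced by Brézis and Haraux [14].

**Lemma 1.** *Let $y\in\mathbb R^n$ and $s\in-C$. There are numbers $\Gamma_i\ge0$ such that $(\psi_i(x)-s_i)(x_i-y_i)\ge-\Gamma_i$ for all $x$ and $i$, and*

$$\sum_i\Gamma_i\le\Gamma(y,s):=\|s\|_{3/2}\|y-x^0\|+\sqrt{2/\kappa}\,\|s\|_{3/2}^{3/2}+\frac\kappa2\|y-x^0\|^3. \tag{7}$$

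*Proof.* For $i\in E$ take $\Gamma_i=0$. For $i\in I$ put $a=x_i-x_i^0$, $b=y_i-x_i^0$ and $\tau=\sqrt{2s_i/\kappa}$, and suppose that the product is negative. If its first factor is negative, then $b<a<\tau$ and the product is at least $-s_i(\tau+|b|)$. Otherwise $\tau<a<b$ and the product is at least $-\kappa b^3/2$. So we may take $\Gamma_i=s_i|b|+s_i\tau+\kappa|b|^3/2$. Summation, the Cauchy–Schwarz inequality and $\|s\|\le\|s\|_{3/2}$ give (7). □

**Lemma 2.** *(i) We have $\limsup_{\mu\downarrow0}\mu\,t(\mu)\le\inf r$. If $\bar x$ solves (1), then*

$$t(\mu)\le\|\bar x-x^0\|+\sqrt{\Gamma(\bar x,-f(\bar x))/\mu}. \tag{8}$$

*(ii) If $F$ has a zero and $x^*$ is the zero nearest to $x^0$, then $t(\mu)\le\|x^*-x^0\|$ and $x(\mu)\to x^*$ as $\mu\downarrow0$.*

*Proof.* (i) Given $y$, write $f(y)=w-s$ with $s\in-C$ and $\|w\|=r(y)$. Put $R=\|y-x^0\|$, $x=x(\mu)$ and $t=t(\mu)$. Monotonicity gives

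$$0\le-\mu\langle x-x^0,x-y\rangle-\langle\psi(x)-s,x-y\rangle-\langle w,x-y\rangle .$$

By Lemma 1, $\mu t^2\le(\mu R+r(y))t+r(y)R+\Gamma(y,s)$. Hence

$$t\le R+r(y)/\mu+\sqrt{(r(y)R+\Gamma(y,s))/\mu}.$$

Thus $\limsup\mu t(\mu)\le r(y)$ for every $y$, and the choice $y=\bar x$ gives (8).

(ii) This is the classical argument for Tikhonov regularization. Monotonicity of $F$ gives $\langle x(\mu)-x^0,x(\mu)-x^*\rangle\le0$, so $t(\mu)\le\|x^*-x^0\|$. Every cluster point of $x(\mu)$ as $\mu\downarrow0$ is therefore a zero of $F$ that is no farther from $x^0$ than $x^*$. It must equal $x^*$. □

The next condition is of the kind used in sum theorems for monotone operators [15].

**Lemma 3.** *Let $W$ be the convex hull of $f(\mathbb R^n)$. Then $F$ has a zero whenever*

$$C\cap\operatorname{ri}W\ne\emptyset. \tag{9}$$

*Condition (9) holds in each of the following cases:*

*(a) system (1) is solvable, and $f$ is real analytic or strictly monotone;*

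*(b) $m=n$ and $f(x)<0$ for some $x$.*

*Proof.* Translate so that $x^0=0$. Let $V$ be the subspace parallel to the affine hull of $W$, and let $P$ be the orthogonal projector onto $V$. Let $A=f'(x)$ and $d\in V^\perp$. The columns of $A$ lie in $V$, so $A^Td=0$ and $d^T(A+A^T)d=0$. Since $A+A^T$ is symmetric positive semidefinite, $(A+A^T)d=0$, and hence $Ad=0$. Therefore $f(x)=f(Px)$ for all $x$.

Take $-s\in C\cap\operatorname{ri}W$. For any sufficiently small $v\in V$, we can write $v-s$ as a convex combination $\sum_j\lambda_jf(y^j)$. Put $y=\sum_j\lambda_jy^j$. Averaging the inequalities $\langle f(x)-f(y^j),x-y^j\rangle\ge0$ at $x=x(\mu)$ gives

$$\langle v,x\rangle+\sum_i(\psi_i(x)-s_i)(x_i-y_i)+\mu\langle x,x-y\rangle\le\langle s,y\rangle+\sum_j\lambda_j\langle f(y^j),y^j\rangle. \tag{10}$$

Let $0<\mu\le1$. The right side does not depend on $\mu$. Each term of the sum over $i$ is bounded below by Lemma 1, and $\mu\langle x,x-y\rangle\ge(\mu\|x\|^2-\|y\|^2)/2$.

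Taking for $v$ small positive and negative multiples of a basis of $V$ shows that $Px(\mu)$ is bounded. Taking $v=0$ shows that $\mu\|x(\mu)\|^2$ and each term of the sum over $i$ are bounded above. Hence $F(x(\mu))=-\mu x(\mu)\to0$, and $x_i(\mu)$ is bounded above for $i\in I$.

It follows that $\Lambda(x):=(Px,\max\{0,x_I\})$ is bounded along the path. The map $\Lambda$ is linear on each closed orthant, so its range is a finite union of polyhedral cones and is closed. Thus $\Lambda(x(\mu))\to\Lambda(\hat x)$ for some $\hat x$ along a sequence $\mu\downarrow0$. Since $F(x)$ is a continuous function of $\Lambda(x)$, we get $F(\hat x)=0$.

In case (a), let $\bar x$ be a solution and suppose that $f(\bar x)\notin\operatorname{ri}W$. Then some nonzero $d\in V$ satisfies $\langle f(x)-f(\bar x),d\rangle\le0$ for all $x$. For $\tau\ge0$ it follows that

$$\langle f(x)-f(\bar x),x-\bar x-\tau d\rangle\ge0\quad\text{for all }x. \tag{11}$$

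Put $x=\bar x+\tau d+\eta h$, divide by $\eta$ and let $\eta\downarrow0$. As $h$ is arbitrary, $f(\bar x+\tau d)=f(\bar x)$ for all $\tau\ge0$. This is impossible if $f$ is strictly monotone. If $f$ is analytic, the identity extends to all real $\tau$, and then so does (11), by monotonicity. This forces $d\perp V$, a contradiction.

In case (b), $W$ meets the interior of $C$, and $\operatorname{ri}W$ is dense in $W$. □

## 3. Algorithm

We return to a general continuously differentiable $f$. For a parameter $M>0$, define the proximity measure

$$K_\mu(x):=\left(M\|\Phi_\mu(x)\|/\mu^2\right)^{2/5}. \tag{12}$$

The method first tries an accelerated step. If that fails, it takes a damped Newton step as in [1].

**Algorithm 4** (trial step). The input is $(x,\mu)$ with $K:=K_\mu(x)>1$. Put

$$\nu:=K\mu,\qquad G(z):=\Phi_\mu(z)+\nu(z-x),\qquad p:=x-\Phi_\mu(x)/\nu. \tag{13}$$

Perform at most $\lfloor26K\rfloor$ passes through the following two steps.

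*Step A.* Solve $G'(p)d=-G(p)$. If $M\|d\|\le\nu$, return $z:=p+d$.

*Step B.* Put $\omega:=M\|d\|$, solve $(G'(p)+\omega I_n)h=-G(p)$, and replace $p$ by $p-G(p+h)/\omega$.

The trial fails if one of the matrices is singular or no point is returned.

**Algorithm 5** (continuation method).

*Step 0.* Choose $x^0\in\mathbb R^n$, $\kappa\ge0$, $M>0$ and $\gamma,\sigma\in(0,1)$. Stop if $x^0$ solves (1). Otherwise put $g_0:=\|f(x^0)\|$, $\mu_0:=\sqrt{Mg_0}$ and $k:=0$.

*Step 1.* Put $\mu:=\mu_{k+1}:=\mu_k/2$. Let $x$ minimize $\|\Phi_\mu\|$ over the two points $x^k$ and $x^0$.

*Step 2.* If $K_\mu(x)\le1$ or $\mu\|x-x^0\|>2g_0$, put $x^{k+1}:=x$, increase $k$ by one, and go to Step 1.

*Step 3.* Run Algorithm 4. If it returns $z$ with

$$K_\mu(z)\le K_\mu(x)-\tfrac1{130},\qquad\mu\|z-x^0\|\le3g_0, \tag{14}$$

put $x:=z$ and go to Step 2.

*Step 4.* If $\kappa>0$ and $f'(x)$ is not positive semidefinite, restart the algorithm from $x^0$ with $\kappa:=0$. Otherwise solve $\Phi_\mu'(x)\Delta x=-\Phi_\mu(x)$ and find the largest $\theta\in\{1,\gamma,\gamma^2,\dots\}$ with

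$$\|\Phi_\mu(x+\theta\Delta x)\|\le(1-\sigma\theta)\|\Phi_\mu(x)\|,\qquad\mu\theta\|\Delta x\|\le g_0. \tag{15}$$

Put $x:=x+\theta\Delta x$ and go to Step 2.

*Remark 6.* We assume from now on that $x^0$ is not a solution. The restart occurs at most once, and never for monotone $f$. If it occurs, $x^k$ and $F$ refer to the second run.

Predicting a proximal point by an explicit step, as in (13), is the idea behind the optimal methods of [9–11]. Step B is a Newton proximal extragradient step [7]. We claim no novelty for the exponent $2/5$ that these ideas produce.

The following is Assumption 3 of [1]. Every monotone $f$ satisfies it.

**Assumption 7.** For all $x\in\mathbb R^n$ and $\mu>0$, the matrix $f'(x)+\mu I_n$ is nonsingular.

**Lemma 8.** *Let $F$ be monotone and let $F'$ be $M$-Lipschitz. Then Algorithm 4 returns a point $z$. If it uses $N$ passes, then $K_\mu(z)\le K_\mu(x)-N/130$.*

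*Proof.* We ignore the limit on the number of passes and show that it is not exceeded. Put $\delta=\nu/M$, let $p^0$ be the initial value of $p$, and let $z^*$ be the zero of the strongly monotone map $G$. By (12) and (13),

$$\|\Phi_\mu(x)\|=\sqrt K\,\nu\delta,\qquad\|x-p^0\|=\sqrt K\,\delta. \tag{16}$$

We use twice the identity

$$\|a'\|^2-\|a\|^2=\|a'-b\|^2-\|a-b\|^2+2\langle a'-a,b\rangle. \tag{17}$$

Consider a pass that reaches Step B, so that $\omega>\nu$. With $A=G'(p)$ we have $d=h+\omega A^{-1}h$, where $A^{-1}$ is positive semidefinite and $\|A^{-1}\|\le1/\nu$. Hence

$$\|h\|\le\|d\|\le(1+\omega/\nu)\|h\|\le2\omega\|h\|/\nu .$$

Since $\omega=M\|d\|$, this gives $\|h\|\ge\delta/2$. By Taylor's formula, $G(p+h)=-\omega h+e$ with $\|e\|\le M\|h\|^2/2\le\omega\|h\|/2$. The new point is $p^+=p+h-e/\omega$. Apply (17) with $a=p-z^*$, $a'=p^+-z^*$ and $b=p+h-z^*$. Because $\langle G(p+h),p+h-z^*\rangle\ge0$, we obtain

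$$\|p^+-z^*\|^2-\|p-z^*\|^2\le-\tfrac34\|h\|^2\le-\tfrac3{16}\delta^2. \tag{18}$$

So Step A returns a point $z$ after a finite number $N$ of passes. In the last pass $\|d\|\le\delta$, whence $\|G(z)\|\le\nu\delta/2$ and $\|z-z^*\|\le\delta/2$.

Put $\alpha=\|z-p^0\|/\delta$, $\beta=\|z-x\|/\delta$ and $Q=\alpha^2+2\beta^2/K$. By (16) and the Cauchy–Schwarz inequality,

$$K\le(\alpha+\beta)^2\le Q(1+K/2).$$

As $K>1$, we get $Q\ge2/3$. Summing (18) now yields

$$N\le1+\tfrac{16}3\left(\alpha+\tfrac12\right)^2\le\tfrac{11}3+\tfrac{32}3\alpha^2\le\tfrac{97}6Q. \tag{19}$$

Next apply (17) with $a=\Phi_\mu(x)$, $a'=\Phi_\mu(z)$ and $b=\nu(x-z)$. Here $a'-b=G(z)$ and $a-b=\nu(z-p^0)$. Strong monotonicity of $\Phi_\mu$ and (19) give

$$\frac{\|\Phi_\mu(x)\|^2-\|\Phi_\mu(z)\|^2}{(\nu\delta)^2}\ge Q-\frac14\ge\frac58Q\ge\frac N{26}.$$

By (16), the left side is at most $K$, so $N\le26K$. Moreover,

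$$K_\mu(z)\le K\left(1-\frac N{26K}\right)^{1/5}\le K-\frac N{130}.\qquad\square$$

**Theorem 9.** *Under Assumption 7, Algorithm 5 is well defined, and each $x^k$ is obtained after finitely many steps. Moreover,*

$$\|\Phi_{\mu_k}(x^k)\|\le g_0,\qquad\mu_k\|x^k-x^0\|\le3g_0. \tag{20}$$

*Proof.* The bounds $\|\Phi_\mu(x)\|\le g_0$ and $\mu\|x-x^0\|\le3g_0$ hold after Step 1, by (5) and induction. They are preserved by (14) and (15).

Fix $\kappa$ and $\mu$. Step 4 is entered only at points of the compact ball $\mu\|x-x^0\|\le2g_0$. Whenever its Newton equation is solved, $\|\Phi'_\mu(x)^{-1}\|\le c$ with $c$ independent of $x$. Indeed, for $\kappa>0$ both $f'(x)$ and $\psi'(x)$ are then positive semidefinite, and $c=1/\mu$ works. For $\kappa=0$ the bound follows from Assumption 7 and compactness. Thus $\|\Delta x\|\le c\|\Phi_\mu(x)\|\le cg_0$.

Let $\rho$ be a modulus of continuity of $\Phi_\mu'$ on the ball $\mu\|x-x^0\|\le3g_0$. For $\theta\le\min\{1,1/(c\mu)\}$,

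$$\|\Phi_\mu(x+\theta\Delta x)\|\le\bigl(1-\theta+\theta c\,\rho(\theta cg_0)\bigr)\|\Phi_\mu(x)\|.$$

So (15) holds for all $\theta$ below a positive number independent of $x$, and the accepted step lengths are bounded away from zero. Since $K_\mu(x)>1$ before each move, every move in Step 3 or Step 4 lowers $K_\mu$ by at least a fixed positive amount. Hence only finitely many moves are made for each $\mu$. □

## 4. Convergence of Algorithm 5

We begin with the hypothesis of [1, Theorem 6].

**Theorem 10.** *Let $f$ be continuously differentiable and satisfy Assumption 7.*

*(i) Every accumulation point of $\{x^k\}$ is a zero of $F$, and hence solves (1).*

*(ii) All iterates lie in $\{x:\|F(x)\|\le4g_0\}$. If this set is bounded, then accumulation points exist and $r(x^k)=O(2^{-k})$. This is the case when $\kappa=0$ and $\|f(x)\|\to\infty$ as $\|x\|\to\infty$.*

*Proof.* We have $\mu_k=2^{-k}\mu_0$. Along a bounded subsequence, $\mu_k\|x^k-x^0\|\to0$, so its points are eventually accepted by the first test of Step 2. They then satisfy

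$$\|F(x^k)\|\le\mu_k^2/M+\mu_k\|x^k-x^0\|. \tag{21}$$

This proves (i). By (20), $\|F(x^k)\|\le4g_0$. If the level set is bounded, then (21) holds for all large $k$, which proves (ii). □

For monotone $f$, no hypothesis on the iterates or on level sets is needed.

**Theorem 11.** *Let $f$ be continuously differentiable and monotone, and let $\kappa,M>0$.*

*(i) We have $r(x^k)\to\inf_x r(x)$, whether or not (1) is solvable.*

*(ii) If $F$ has a zero, then $\{x^k\}$ converges to a solution of (1). Otherwise $\|x^k\|\to\infty$. Convergence holds under (9), and in particular in cases (a) and (b) of Lemma 3.*

*Proof.* By (5) and (6),

$$\|\Phi_\mu(x)\|\le g_0\quad\Longrightarrow\quad\mu\|x-x^0\|\le2g_0. \tag{22}$$

So the second test of Step 2 is never satisfied. Since also $K_{\mu_0}(x^0)=1$, we have $\|\Phi_{\mu_k}(x^k)\|\le\mu_k^2/M$ for all $k\ge0$. Using (5) and (6) again, we get

$$\|x^k-x(\mu_k)\|\le\mu_k/M,\qquad r(x^k)\le2\mu_k^2/M+\mu_kt(\mu_k). \tag{23}$$

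Part (i) follows from Lemma 2(i). Part (ii) follows from (23), Lemma 2(ii), Theorem 10(i) and Lemma 3. □

For $L,D>0$, let $\mathcal M(L,D)$ be the class of systems (1), of any dimensions, for which $f$ is monotone, $f'$ is $L$-Lipschitz, and some solution $\bar x$ satisfies

$$\|\bar x-x^0\|\le D,\qquad\|f(\bar x)\|_{3/2}\le LD^2. \tag{24}$$

Thus $D$ measures the size of one solution and of its slack vector. Every solvable monotone system with $L$-Lipschitz Jacobian lies in $\mathcal M(L,D)$ for some $D$.

**Theorem 12.** *Let (1) belong to $\mathcal M(L,D)$, and run Algorithm 5 with $\kappa=L$ and $M=2L$. For every $\varepsilon\in(0,LD^2]$, it produces an iterate with $r(x^k)\le\varepsilon$ and $\|x^k-x^0\|\le11LD^3/\varepsilon$ after at most*

$$c\left[\left(\frac{LD^2}\varepsilon\right)^{6/5}+\log\left(2+\frac{\|f(x^0)\|}{LD^2}\right)\right] \tag{25}$$

*evaluations of $f$ and $f'$ and solutions of linear systems. Here $c$ is an absolute constant. The algorithm uses neither $D$ nor $\varepsilon$.*

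*Proof.* The map $F$ is monotone and $F'$ is $M$-Lipschitz. By Lemma 8 and (22), every trial step satisfies (14), so Step 4 is never reached. The work is therefore at most a constant times the number of passes plus the number of iterations.

Put $\lambda_k=\mu_k/(LD)$ and $\eta=\varepsilon/(LD^2)$. By (7) and (24), $\Gamma(\bar x,-f(\bar x))\le3LD^3$. Then (8) gives

$$t(\mu_k)\le D\left(1+\sqrt{3/\lambda_k}\right). \tag{26}$$

For $\lambda_k\le1$, (23) yields

$$r(x^k)\le LD^2\left(\lambda_k^2+\lambda_k+\sqrt{3\lambda_k}\right)\le4LD^2\sqrt{\lambda_k}.$$

Hence $r(x^{k_*})\le\varepsilon$, where $k_*$ is the first index with $\lambda_{k_*}\le\eta^2/16$. If $k_*\ge1$, then $\lambda_{k_*}>\eta^2/32$, and (23) and (26) give $\|x^{k_*}-x^0\|\le11D/\eta$. For $k_*=0$ this bound is trivial.

By Lemma 8 and the choice in Step 1, at most $130K_{\mu_{k+1}}(x^k)$ passes lead from $x^k$ to $x^{k+1}$. From (23),

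$$\|\Phi_{\mu_{k+1}}(x^k)\|\le\frac{\mu_k^2}M+\frac{\mu_k}2\left(t(\mu_k)+\frac{\mu_k}M\right).$$

Together with (26), this gives

$$K_{\mu_{k+1}}(x^k)\le\left(6+\frac{2Mt(\mu_k)}{\mu_k}\right)^{2/5}\le17^{2/5}\max\{1,\lambda_k^{-3/5}\}. \tag{27}$$

The numbers $\lambda_k$ are halved at each iteration and exceed $\eta^2/16$ for $k<k_*$. Therefore

$$\sum_{k<k_*}\max\{1,\lambda_k^{-3/5}\}=O\left(\eta^{-6/5}+\log(2+\lambda_0)\right).$$

This sum also bounds $k_*$. Since $\lambda_0^2=2\|f(x^0)\|/(LD^2)$, (25) follows. □

*Remark 13.* If $F$ itself has a zero within distance $D$ of $x^0$, as it does for $m=0$, then Lemma 2(ii) replaces (26) by $t(\mu_k)\le D$. It then suffices to reach $\lambda_k\le\eta/2$, and (27) holds with $\lambda_k^{-2/5}$ in place of $\lambda_k^{-3/5}$. So the same algorithm satisfies (25) with the exponent $2/5$ known from [9–11].

## 5. Examples and a Lower Bound

The examples of this section are analyzed exactly; no numerical experiments are reported. The first compares Algorithm 5 with the method of [1].

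*Example 1.* Let $m=n=2$ and $f(x)=(x_1+x_2,\ x_1+x_2-2)^T$. This system is affine, monotone and solvable. By Theorem 11, Algorithm 5 with $\kappa>0$ converges to a solution from every infeasible starting point.

The method of [1] updates each slack variable by a damped Newton step for

$$q_\mu(s)=(1+\mu)s-\sqrt{s^2+2\mu^2}.$$

This function is increasing and concave, and its zero is $\sqrt{2\mu/(2+\mu)}<\sqrt2$. By concavity, a full Newton step never ends to the right of the zero. Hence $s_2^k\le\max\{s_2^0,\sqrt2\}$ for all $k$.

With the choice $s^0=-f(x^0)$ used in [1], every infeasible $x^0$ gives $s_2^0<2$. By [1, Theorem 6], an accumulation point would satisfy $f(x)+s=0$ and $s\ge0$, so that $s_2=s_1+2\ge2$. Thus the sequence $(x^k,s^k)$ has no accumulation point, whichever infeasible starting point is used.

We turn to the lower bound. A *deterministic method* knows $m,n,L,D$ and $x^0=0$. It chooses each query point from the values of $f$ and $f'$ at the earlier ones, and its output counts as a query. The chain and the resisting oracle below are standard devices [16]; see [11, 12] for lower bounds for monotone problems. The additional ingredient is a switch, hidden among the inequalities, that creates a solution close to $x^0$.

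*Example 2.* Let $T\ge1$ be an integer, $b=T^{1/3}$ and $a=1/(33b^2)$. Write $x=(u,z)\in\mathbb R^{T+1}\times\mathbb R^{2T}$. Given a coordinate vector $e_l\in\mathbb R^{T+1}$ and orthonormal vectors $v_1,\dots,v_T\in\mathbb R^{2T}$, define

$$\chi(u)=1-\max\{0,1-4\|u+e_l\|^2\}^2,\qquad\varphi(t)=\int_0^t\min\{1,b^2|\tau|\}\,d\tau,$$

$$S(u,z)=b\chi(u)v_1+\sum_{i=1}^{T-1}\varphi(\langle v_i,z\rangle)v_{i+1}.$$

Consider the system

$$f_I(u,z):=u\le0,\qquad f_E(u,z):=a\,(z-S(u,z))=0. \tag{28}$$

**Theorem 14.** *For all $L,D>0$, every integer $T\ge1$ and every deterministic method, there is a system in $\mathcal M(L,D)$ with $n=3T+1$ and $\|f(0)\|\le LD^2$ such that each of the first $T$ queries satisfies*

$$r(x)\ge\frac{LD^2}{66\,T^{5/6}}. \tag{29}$$

*Hence at least $(LD^2/(66\varepsilon))^{6/5}$ queries are needed to guarantee residual $\varepsilon$. On the systems in $\mathcal M(L,D)$ with $\|f(x^0)\|\le LD^2$, the bound (25) is therefore optimal up to an absolute constant.*

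*Proof.* The scaling $f\mapsto LD^2f(\cdot/D)$ reduces the claim to $L=D=1$.

We first check that (28) lies in $\mathcal M(1,1)$. With $w=u+e_l$, we have $\nabla\chi=16\max\{0,1-4\|w\|^2\}w$, so $\|\nabla\chi\|\le4$. For $\|w\|<1/2$ the Hessian of $\chi$ has eigenvalues in $[-32,16]$, so $\nabla\chi$ is $32$-Lipschitz. The function $\varphi$ is $1$-Lipschitz, $\varphi'$ is $b^2$-Lipschitz, and

$$\varphi(0)=\varphi'(0)=0,\qquad|\varphi(t)-t|\le1/(2b^2). \tag{30}$$

As the $v_i$ are orthonormal, $f'$ has Lipschitz constant at most $a(32b+b^2)\le1$. Let $\Delta$ denote differences between two points. Then $\|\Delta S\|^2\le16b^2\|\Delta u\|^2+\|\Delta z\|^2$, and so

$$\langle\Delta f,\Delta x\rangle\ge\|\Delta u\|^2+\frac a2\left(\|\Delta z\|^2-\|\Delta S\|^2\right)\ge(1-8ab^2)\|\Delta u\|^2\ge0.$$

The point $\bar x=(-e_l,0)$ has $f(\bar x)=(-e_l,0)$, so it is a solution satisfying (24). Also $\|f(0)\|=ab\le1$.

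We now choose the $v_i$ and $l$. When the method makes its $j$th query $(u^j,z^j)$, choose a unit vector $v_j$ orthogonal to $v_1,\dots,v_{j-1}$ and to $z^1,\dots,z^j$. This is possible because $2j-1<2T$. Answer with the value and Jacobian of (28), with $\chi$ replaced by $1$ and the sum in $S$ restricted to $i<j$.

The $T+1$ closed balls $\|u+e_l\|\le1/2$ are disjoint. After $T$ queries, choose $l$ so that its ball contains no $u^j$. Then $\chi=1$ near every $u^j$, and $\langle v_i,z^j\rangle=0$ for $i\ge j$. By (30), all the answers agree with the final system (28).

Fix a query and put $\zeta_i=\langle v_i,z^j\rangle$. Since $\zeta_T=0$ and $T=b^3$,

$$\Bigl\langle z^j-S(u^j,z^j),\sum_{i=1}^Tv_i\Bigr\rangle=-b+\sum_{i=1}^{T-1}(\zeta_i-\varphi(\zeta_i))\le-b+\frac T{2b^2}=-\frac b2.$$

Hence $r(u^j,z^j)\ge\|f_E(u^j,z^j)\|\ge ab/(2\sqrt T)=T^{-5/6}/66$. □

*Remark 15.* The same order is necessary for systems without equalities. Let $B(u,z',z'')=(u,(z'-z'')/\sqrt2)$, so that $\|B\|=1$. With $f$ as in (28), the system $B^Tf(Bx)\le0$ lies in $\mathcal M(1,1)$, and its residual is at least $\|f_E(Bx)\|/\sqrt2$. Each query to it is answered by one query to $f$.

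The remaining examples show the limits of Theorems 11 and 12. In Examples 3 and 4, $T$ is arbitrary, $z$ is a scalar, $f_I=u$, and $l$ is chosen after $T$ queries as above.

*Example 3.* Let $f_E=\chi(u)/32$. The Jacobian is $1$-Lipschitz and triangular with diagonal $(1,\dots,1,0)$, so Assumption 7 holds. The solution $(-e_l,0)$ satisfies (24) with $L=D=1$. Yet $r\ge1/32$ at all $T$ queries. Thus no deterministic method has a dimension-independent bound if monotonicity is weakened to Assumption 7.

*Example 4.* For $0<\varepsilon\le1/66$, let $b=1/(66\varepsilon)$ and $f_E=(z-b\chi(u))/(33b^2)$. The computation in the proof of Theorem 14 shows that this system lies in $\mathcal M(1,1)$. Any of the $T$ queries with $r\le\varepsilon$ has $z\ge b/2=1/(132\varepsilon)$. So a deterministic method with a dimension-independent bound must move a distance of order $1/\varepsilon$ in the worst case, although a solution lies at distance $1$. The distance bound of Theorem 12 therefore has the optimal order as well.

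*Example 5.* Let $m=1$, $n=2$ and $x^0=0$. Let $\rho$ be a nondecreasing $C^\infty$ function on $[0,\infty)$ that vanishes near $0$ and equals $1$ exactly on $[1,\infty)$. Put

$$f(x)=\rho(\|x\|)\frac{x}{\|x\|}+(-1,1)^T.$$

This map is the gradient of a smooth convex function. The solutions of (1) are the points $(0,x_2)$ with $x_2\le-1$, and $F_1=-1$ at each of them. So $F$ has no zero, and Theorem 11 gives $r(x^k)\to0$ while $\|x^k\|\to\infty$. Hence analyticity in Lemma 3(a) cannot be replaced by infinite differentiability.
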